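\documentclass{elsart}

\usepackage{enumerate,amsmath,amssymb}

\newcommand{\W}{\textsc{W}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newtheorem{observation}{Observation}

\begin{document}

\begin{frontmatter}

\title{Parameterized tree-Resolution of $3$-CNF Contradictions and $1+\sqrt{3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martin showed that every unsatisfiable $3$-CNF has a $\W[1]$-parameterized tree-Resolution refutation of size $O(3^k)$. We lower this to $O((1+\sqrt3)^k)$ and prove the new base optimal in two senses: for tree-Resolution, even when a factor polynomial in the size of the formula is allowed; and for Resolution, Frege and Extended Frege, with the same weight axioms, when the bound must depend on $k$ alone. We find the optimal base, in both senses, for every clause width $d\geq 3$. For parameterized Resolution and bounded-depth Frege on unsatisfiable $3$-CNFs of size polynomial in $k$, we prove the weaker lower bound $\Omega(2.09^k)$.
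\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Parameterized proof complexity}, begun by Dantchev, Martin and Szeider \cite{DMS} and developed in \cite{BGL,BGLR}, asks how hard it is to certify that a formula has no satisfying assignment of small weight. A refutation system is parameterized by supplying the clauses that constrain the weight as extra axioms, and charging for those that get used. Beyersdorff, Galesi, Lauria and Razborov \cite{BGLR} proposed concentrating on formulae with no satisfying assignment at all, for which we reserve the word \emph{contradiction}. Martin \cite{Martin} introduced the version of the theory for $\W[1]$, where the formulae are $3$-CNFs and the weight is exactly $k$. He observed that here every contradiction has a tree-Resolution refutation of size $O(3^k)$, however many variables it has.

In this note we determine how far that bound can be improved. For formulae that merely lack light satisfying assignments it cannot be improved at all (Observation~\ref{obs:theta}). For contradictions the right base turns out to be $1+\sqrt3=2.732\ldots$. More generally, for $d$-CNFs with $d\geq3$ it is the root $\beta_d$ in $(d-1,d)$ of
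\[ \beta^d-d\beta^{d-1}+d-1=0. \]
Every contradiction in $d$-CNF has a parameterized tree-Resolution refutation of size at most $10\beta_d^{k+1}$ (Theorem~\ref{thm:upper}). Conversely, for some very large contradictions any refutation must use $\beta_d^{k+1}$ initial clauses, whatever its rules of inference (Theorem~\ref{thm:all}). Among bounds depending on $k$ alone, then, Extended Frege gains at most a factor of $10$ over tree-Resolution.

Parameterized bounds are usually allowed a factor polynomial in the size of the formula, so small hard examples matter too. For each $\epsilon>0$ we give contradictions with $O(k)$ variables and clauses that need size $(\beta_d-\epsilon)^k$ in parameterized tree-Resolution. For each constant $a$, we give contradictions of size polynomial in $k$ whose DAG-like refutations of depth at most $k^a$ need size $\beta_d^{k-o(k)}$ (Theorem~\ref{thm:small}). For small formulae and unrestricted depth we do not reach $\beta_d$. There we prove a lower bound of $\Omega(2.09^k)$ for $3$-CNFs, which holds in bounded-depth Frege as well (Theorem~\ref{thm:frege}).

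The known lower bounds in this area, such as those for the pigeonhole principle \cite{BGLR} and for clique formulae \cite{Atserias}, concern the exponent of the formula size, and we know of none that identifies the base for contradictions of bounded width. The closest earlier work is algorithmic, and concerns the search for a satisfying assignment of a $3$-CNF in a Hamming ball of radius $k$. The base $3$ was lowered to $2.848$ by Dantsin et al.\ \cite{Dantsin}, to $2.792$ by Brueggemann and Kern \cite{BK}, to $2.733$ by Scheder \cite{Scheder} and to $2.562$ by Kutzkov and Scheder \cite{KS}. If a satisfying assignment outside the ball is also acceptable, a relaxation that makes no difference on contradictions, then the base is at most $2$ with randomness \cite{Schoening} and $2+\epsilon$ without \cite{MS}. By Observation~\ref{obs:theta}, these bounds do not carry over in general to parameterized refutations. Our upper bound for $d=3$ nevertheless has Scheder's base, and we owe to him the idea of guiding the branching so that its worst case does not keep recurring. Our lower bounds show that, on contradictions, parameterized tree-Resolution follows this sequence of improvements exactly as far as Scheder's, and that parameterized bounded-depth Frege cannot reach its end. They are bounds for systems with weight axioms, and say nothing about running times or about the embedded systems of \cite{DMS,Martin}.

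Section~\ref{sec:prelim} has the definitions and the results that we quote. The lower bounds with base $\beta_d$ are in Section~\ref{sec:lower} and the matching upper bound is in Section~\ref{sec:upper}. Section~\ref{sec:frege} deals with unrestricted Resolution and bounded-depth Frege.

\section{Preliminaries}
\label{sec:prelim}

Write $[n]$ for $\{1,\ldots,n\}$. A \emph{$d$-CNF} is a set of clauses with at most $d$ literals each. For a clause $C$, let $P(C)$ and $N(C)$ be the sets of variables that occur in it positively and negatively; $C$ is \emph{positive} if $N(C)=\emptyset$. The \emph{weight} of an assignment is its number of true variables.

A \emph{Resolution} refutation derives the empty clause from its initial clauses, by weakening and by inferring $A\vee B$ from $A\vee x$ and $B\vee\neg x$. Its \emph{size} is the number of nodes of its DAG and its \emph{depth} is the length of the longest path. In \emph{tree-Resolution} the DAG is a tree. The size of a Frege refutation is its number of symbols, and in \emph{depth-$D$ Frege} all formulae have depth at most $D$.

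For a formula $\Phi$ in $n$ variables and a parameter $k$, the \emph{negative} and \emph{positive weight axioms} are, respectively, the clauses
\begin{equation}
\bigvee_{x\in T}\neg x \quad (|T|=k+1) \qquad\mbox{and}\qquad \bigvee_{x\in T} x \quad (|T|=n-k+1),
\label{equ:axioms}
\end{equation}
where $T$ ranges over sets of variables. Every assignment of weight at least $k$ satisfies the positive ones. Following \cite{Martin}, a \emph{$\W[1]$-parameterized} refutation of $(\Phi,k)$, in any of our systems, is a refutation of $\Phi$ together with (\ref{equ:axioms}), and only the clauses that it uses count towards its size. We use the term for all clause widths. The $\W[2]$-parameterized systems have only the negative axioms. Our upper bound uses only these and our lower bounds allow both kinds, so all our results hold for the $\W[2]$ versions too.

Throughout, $d\geq3$ is fixed and implied constants may depend on it. Let $\xi$ be the positive solution of
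\begin{equation}
(d-1)(\xi+\xi^2+\cdots+\xi^{d-1})=1,
\label{equ:xi}
\end{equation}
and put $\beta=\beta_d:=1/\xi$. The left side of (\ref{equ:xi}) is increasing, and is below $1$ at $1/d$ and above $1$ at $1/(d-1)$. Hence $d-1<\beta<d$, and multiplying (\ref{equ:xi}) by $1-\xi$ leads to the equation in the introduction. For example, $\beta_3=1+\sqrt3$ and $\beta_4=3.951\ldots$.

\subsection{Known Results}

Our starting point comes from branching on positive clauses; see also \cite{BGLR} for CNFs of bounded width.

\begin{lem}[Martin \cite{Martin}]
If $\Phi$ is a contradiction in $3$-CNF, then $(\Phi,k)$ has a $\W[1]$-parameterized tree-Resolution refutation of size $O(3^k)$.
\end{lem}

\noindent The proof needs only that $\Phi$ has no satisfying assignment of weight at most $k$. An example from \cite{BGLR,Martin} shows that any improvement must use more.

\begin{observation}
\label{obs:theta}
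If $\Theta$ consists of $k+1$ disjoint positive clauses of width $d$, then every $\W[1]$-parameterized refutation of $(\Theta,k)$ uses at least $d^{k+1}$ weight axioms.
\end{observation}

\noindent Indeed, $\Theta$ has $d^{k+1}$ satisfying assignments of weight $k+1$. Each of them falsifies just one weight axiom, and these axioms are distinct.

The next two results are needed only in Section~\ref{sec:frege}. For odd $g$, let $\mathrm{Ts}_g$ be the Tseitin contradiction on the $g\times g$ torus. It has a variable for each edge, and says that the four variables at each vertex sum to $1$ modulo $2$.

\begin{thm}[H\aa stad \cite{Hastad}; see also \cite{HR}]
\label{thm:hastad}
For every $D$ there is $\epsilon>0$ such that, for all large odd $g$, depth-$D$ Frege refutations of $\mathrm{Ts}_g$ have size at least $2^{g^\epsilon}$.
\end{thm}

\begin{lem}
\label{lem:cubic}
There is $\eta\in(0,1)$ such that, for all large even $m$, some simple cubic graph on $m$ vertices has the following properties.
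\begin{enumerate}[(i)]
\item At least $\eta u$ edges leave any set of $u\leq m/2$ vertices.
\item Any set of $u\leq\eta m$ vertices spans at most $1.001u$ edges.
\item The complete graph $K_h$ is a minor whenever $h\leq\eta m^{1/3}$.
\end{enumerate}
\end{lem}

\noindent Almost all cubic graphs satisfy (i) and (ii); see \cite{Bollobas} and \cite[Section 4.6]{HLW}. Property (iii) follows from (i), after decreasing $\eta$, because a graph with no $K_h$ minor has a balanced separator of at most $h^{3/2}m^{1/2}$ vertices \cite{AST}.

\section{Parameterized refutations of contradictions}

\subsection{Lower bounds}
\label{sec:lower}

We begin, as in Observation~\ref{obs:theta}, with disjoint positive clauses, and make them contradictory by adding negative clauses that are sparse on every small set.

Let $H$ be a $d$-uniform hypergraph on $[m]$ in which each edge $e$ carries a \emph{pattern} $f_e:e\to[d]$. The $d$-CNF $\Phi_H$ has variables $x_{v,a}$ ($v\in[m]$, $a\in[d]$) and clauses
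\[ x_{v,1}\vee\cdots\vee x_{v,d}\quad(v\in[m]),\qquad\qquad \bigvee_{v\in e}\neg x_{v,f_e(v)}\quad(e\in H). \]
A \emph{colouring} is a map $X:[m]\to[d]$. If every colouring extends some pattern then $\Phi_H$ is a contradiction, since from a satisfying assignment we could pick one true variable at each vertex. A colouring $X$ determines the assignment $\sigma_X$ that makes $x_{v,a}$ true iff $X(v)=a$. This satisfies the positive clauses of $\Phi_H$ and, if $m\geq k$, the positive weight axioms.

A set of edges is a \emph{forest} if its vertex--edge incidence graph is acyclic. For $W\subseteq[m]$, let $\|W\|$ be the number of edges contained in $W$. We obtain $H$ by the usual deletion method.

\begin{lem}
\label{lem:H}
For all integers $r,L\geq2$ there is an $H$, with $L\leq m\leq2^{O(r)}L$ and with $O(m)$ edges, such that $\Phi_H$ is a contradiction and
\begin{enumerate}[(a)]
\item any set of $j\leq L$ edges can be made a forest by deleting at most $2j/r$ of them;
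\item $\|W\|\leq|W|/(d-1-1/r)\leq|W|$ whenever $|W|\leq L$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $c:=8d^{d+1}$ and $m:=dL\lceil4cd\eu^{d+1}\rceil^r$. Choose $cm$ edges and their patterns uniformly and independently. A fixed colouring extends $8dm$ patterns in expectation, and by Chernoff's bound it extends fewer than $4dm$ with probability at most $\eu^{-dm}$. So, with probability above $2/3$, all $d^m$ colourings extend at least $4dm$ patterns.

Call a set of $j$ edges, $1\leq j\leq L$, \emph{dense} if it covers fewer than $(d-1-1/r)j+1/2$ vertices. Let $u$ be the integer part of this number. Then $u\leq dj\leq m$ and $dj-u\geq j+j/r-1/2$, so the expected number of dense sets of $j$ edges is at most
\[
\binom{cm}{j}\binom{m}{u}\Big(\frac um\Big)^{dj}
\leq\Big(\frac{\eu cm}{j}\Big)^j\eu^{dj}\Big(\frac{dj}{m}\Big)^{j+j/r-1/2}
\leq4^{-j}\sqrt m.
\]
With probability at least $2/3$ there are at most $\sqrt m$ dense sets in all. Fix an outcome with both properties and delete an edge from each dense set. Every colouring still extends a pattern, and no dense set remains.

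For (a) we may assume that the $j$ edges are connected. If they cover $u'$ vertices, their incidence graph has cycle rank $(d-1)j-u'+1\leq j/r+1/2$. Being an integer, this is at most $2j/r$. Deleting an edge of $H$ that lies on a cycle lowers the cycle rank, which gives (a). For (b), any $L$ edges cover more than $L$ vertices, so $\|W\|<L$. The edges inside $W$ do not form a dense set, and (b) follows.
\end{pf}

The number $\beta$ enters through a distribution on the colourings of a single edge. Put $\zeta:=\xi-\xi^d$. Multiplying (\ref{equ:xi}) by $1-\xi$ gives
\[ \xi+(d-1)\zeta=1,\qquad\mbox{and hence}\qquad d\zeta=1-\xi^d. \]
Colour the vertices $v$ of an edge $e$ independently, giving $f_e(v)$ probability $\xi$ and every other colour probability $\zeta$. Let $\nu_e$ be this distribution conditioned on the outcome not being $f_e$, an event of probability $d\zeta$. It has three properties.
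\begin{enumerate}[(P1)]
\item \emph{The colour of each vertex is uniform.} Each colour other than $f_e(v)$ has probability $\zeta/(d\zeta)=1/d$, and therefore so has $f_e(v)$.
\item \emph{Prescribed colours on $j+1$ vertices have probability at most $\xi^j/d$.} If one of them disagrees with $f_e$, the probability is at most $\xi^j\zeta/(d\zeta)$. If none does, it is $(\xi^{j+1}-\xi^d)/(d\zeta)\leq\xi^j\zeta/(d\zeta)$.
\item \emph{Prescribed colours on two vertices have probability at least $(1-\rho)/d^2$, for a constant $\rho\in(0,1)$.} Since $d\geq3$, they extend to a colouring of $e$ other than $f_e$.
\end{enumerate}

In the rest of Section~\ref{sec:lower}, $\Ex$ denotes expectation over a uniform colouring $X$. Let $\psi_e(X):=d^d\nu_e(X|_e)$. For a set $U$ of edges let $\Psi_U:=\prod_{e\in U}\psi_e$, and for a set $W$ of vertices let $\Psi_W$ be the product over the edges inside $W$. A \emph{box} on $A\subseteq[m]$ is an event $B$ of the form ``$X(v)\in S_v$ for all $v\in A$''. Its \emph{price} is $\prod_{v\in A}(|S_v|\xi)$. The event that $\sigma_X$ falsifies a given negative weight axiom is either empty or a box of price $\xi^{k+1}$ on $k+1$ vertices.

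\begin{lem}
\label{lem:forest}
If $U$ is a forest, then $\Ex[\Psi_U]=1$, and $\Ex[\ind_B\Psi_U]$ is at most the price of $B$ for every box $B$.
\end{lem}
\begin{pf}
By additivity we may assume that every $S_v$ is a singleton. We use induction on $|U|$. If $U$ is empty then $\Ex[\ind_B]=d^{-|A|}\leq\xi^{|A|}$. Otherwise some $e\in U$ has $d-1$ vertices that lie in no other edge of $U$. Suppose that $j$ of these are in $A$, and average over the colours of these $d-1$ vertices first. Whatever the colour of the last vertex of $e$, this replaces $\psi_e$ and the $j$ conditions by a factor of at most $\xi^j$, by (P2). When $j=0$ the factor is exactly $1$, by (P1). Now apply the induction hypothesis to the remaining edges and conditions.
\end{pf}

\begin{thm}
\label{thm:all}
For all $k,M\geq1$ there is a contradiction $\Phi$ in $d$-CNF, with $2^{O(M)}k$ variables and clauses, such that every unsatisfiable set made up of at most $M$ clauses of $\Phi$ and some weight axioms contains at least $\beta_d^{k+1}$ weight axioms.
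\end{thm}
\begin{pf}
Let $\Phi:=\Phi_H$, from Lemma~\ref{lem:H} with $r:=2M+1$ and $L:=M+k$. Given such a set, let $U$ consist of the edges whose clauses belong to it. By (a), $U$ is a forest, so we may draw $X$ with density $\Psi_U$. Then $\sigma_X$ always satisfies the clauses of the edges in $U$, the positive clauses of $\Phi$ and the positive weight axioms. So it always falsifies a negative weight axiom in the set. By Lemma~\ref{lem:forest} it falsifies any one of them with probability at most $\xi^{k+1}$.
\end{pf}

\noindent Take $M:=\lceil\beta^{k+1}\rceil$. The initial clauses used by a refutation are jointly unsatisfiable, so $(\Phi,k)$ needs size $\beta^{k+1}$ in $\W[1]$-parameterized Resolution, Frege and Extended Frege alike.

This $\Phi$ has size doubly exponential in $k$. In a small formula a refutation can see many cycles, and no single density will serve. Instead we show that the functions $\Psi_W$ are nearly consistent with one another on suitably closed sets $W$. The method comes from integrality gaps: see \cite{ABLT,CMM} for the long paths found in sparse graphs, and \cite{BGMT} for closures and products of local distributions.

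Let $H$ be as in Lemma~\ref{lem:H}, and let $s$ be a positive integer with $12ds\leq r$ and $d\rho^s\leq1/2$. Define
\[ \delta_s(W):=|W|-\Big(d-1-\frac1{6ds}\Big)\|W\|,\qquad\qquad\lambda_s:=1+2d\rho^s. \]
Adding a vertex to $W$ raises $\delta_s$ by at most $1$. Since $1/(6ds)-1/r\geq1/(12ds)$, part (b) of Lemma~\ref{lem:H} gives
\begin{equation}
|W|\leq12d^2s\,\delta_s(W)\qquad\mbox{whenever }|W|\leq L.
\label{equ:small}
\end{equation}
For $|A|\leq L$, an \emph{$s$-closure} of $A$ is a set that minimises $\delta_s$ among the supersets of $A$ of size at most $L$. A set is \emph{$s$-closed} if it is an $s$-closure of itself. Every $s$-closure is $s$-closed.

\begin{lem}
\label{lem:extend}
Let $W$ be $s$-closed, let $W\subseteq W'$ with $|W'|\leq L$, and put $j:=\|W'\|-\|W\|$. If $F\geq0$ depends only on $X|_W$, then
\[ \lambda_s^{-j}\,\Ex[F\Psi_W]\ \leq\ \Ex[F\Psi_{W'}]\ \leq\ \lambda_s^{j}\,\Ex[F\Psi_W]. \]
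\end{lem}
\begin{pf}
Let $U$ be any set of edges that lie inside $W'$ but not inside $W$. It suffices to prove that $\Ex[\Psi_U\mid X|_W]$ always lies between $\lambda_s^{-|U|}$ and $\lambda_s^{|U|}$. We use induction on $|U|$, the empty case being trivial.

Call a vertex \emph{new} if it is covered by $U$ and is not in $W$. Since $W$ is $s$-closed, there are at least $(d-1-1/(6ds))|U|$ new vertices. A new vertex is \emph{private} if it lies in exactly one edge of $U$, and is a \emph{joint} if it lies in exactly two. If some edge $e$ has $d-1$ private vertices, then averaging over their colours replaces $\psi_e$ by $1$, by (P1), and the induction hypothesis applies. So suppose that every edge has at most $d-2$ private vertices.

A \emph{link} is an edge of $U$ with $d-2$ private vertices and two joints. Let each new vertex share one unit equally among its edges in $U$. A link receives $d-1$, and any other edge receives at most $d-2+1/2+1/3=d-1-1/6$. By the count of new vertices, at most $|U|/(ds)$ edges are not links.

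The links, connected through their joints, form rings and maximal chains. A ring is not a forest, so it has at least $r/2>s$ links by Lemma~\ref{lem:H}(a). Each maximal chain ends in two joints that belong to non-links, and different chains end in different joints. So there are at most $|U|/(2s)$ maximal chains, while there are at least $|U|/2$ links. Whether or not there is a ring, we therefore find $s$ consecutive links $e_1,\ldots,e_s$, where $e_i$ has joints $v_{i-1}$ and $v_i$.

Let $P_i(a,b)$ be $d$ times the probability under $\nu_{e_i}$ that $v_{i-1}$ and $v_i$ get colours $a$ and $b$. By (P1) and (P3), $P_i=(1-\rho)J+\rho Q_i$, where $J$ has all entries $1/d$ and $Q_i$ is doubly stochastic. Hence
\[ P_1\cdots P_s=(1-\rho^s)J+\rho^sQ_1\cdots Q_s. \]
The private vertices of these links, and $v_1,\ldots,v_{s-1}$, lie neither in $W$ nor in any other edge of $U$. Averaging over their colours replaces $\psi_{e_1}\cdots\psi_{e_s}$ by $d$ times an entry of $P_1\cdots P_s$. This is within $d\rho^s$ of $1$, and so lies between $\lambda_s^{-1}$ and $\lambda_s$. The other factors are non-negative, and the induction hypothesis applies to them.
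\end{pf}

We can now weigh the leaves of a decision tree, in the spirit of the asymmetric Prover--Delayer game of \cite{BGL}.

\begin{thm}
\label{thm:small}
There is $c>0$, depending only on $d$, such that for all large $\ell$ and all $k\geq1$ there is a contradiction $\Phi$ in $d$-CNF, with $2^{O(\ell)}k$ variables and clauses, that has the following property. Every $\W[1]$-parameterized Resolution refutation of $(\Phi,k)$ that is tree-like, or has depth at most $2^{c\ell}k$, has size at least
\[ \beta_d^{k+1}\cdot2^{-O(k/\sqrt\ell)}. \]
\end{thm}
\begin{pf}
Define $c$ by $2^c=\rho^{-1/2}$ and put $K:=\lfloor2^{c\ell}k\rfloor$. Let $\Phi:=\Phi_H$, from Lemma~\ref{lem:H} with $r:=12d\ell$ and $L:=48d^2\ell K$. It has the stated size. As $(d-1)\xi<1$, we may fix an integer $c_0\geq2$ with $((d-1)\xi)^{c_0}\leq\xi^2$. Since $\ell$ is large, $K\geq dc_0k$. Put $\Lambda:=\lambda_\ell^L$. This bounds the factor lost in any use of Lemma~\ref{lem:extend} with $s=\ell$, and
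\[ \ln\Lambda\leq2d\rho^\ell L=O(\ell\rho^{\ell/2}k)=O(k/\sqrt\ell). \]

\emph{The decision tree.} Let $\pi$ be a refutation as in the statement, of size $|\pi|$. Walk back from its empty clause, querying each resolved variable unless it has been queried already, and moving to a falsified premise. This gives a decision tree in which every leaf falsifies an initial clause of $\pi$. Its depth is at most that of $\pi$, and if $\pi$ is tree-like it has at most $|\pi|$ leaves. In the tree-like case, cut it off at depth $K$. For a node $t$, let $[t]$ be the event that $\sigma_X$ reaches $t$.

Call a leaf $t$ \emph{null} if $[t]$ is empty or $t$ falsifies the clause of an edge. Any other leaf either falsifies a negative weight axiom of $\pi$ or was created by the cut. In the second case its queries touch at least $K/d\geq c_0k$ vertices, and leave at most $d-1$ colours for each. Then $[t]$ is contained in a box on $c_0k$ vertices of price at most $\xi^{2k}\leq\xi^{k+1}$. So there is a family $\mathcal B$ of at most $|\pi|$ boxes, each on at most $c_0k$ vertices and of price at most $\xi^{k+1}$, such that every non-null leaf $t$ has $[t]\subseteq B$ for some $B\in\mathcal B$.

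\emph{Weights on the tree.} Let $B$ be a box on $A$, where $|A|\leq c_0k$. We attach an $\ell$-closed set $W^B_t$ to each node $t$. At the root it is an $\ell$-closure of $A$. If $t$ queries a variable $x_{v,a}$, then both children get the same $\ell$-closure of $W^B_t\cup\{v\}$. Inductively $\delta_\ell(W^B_t)$ is at most $|A|$ plus the depth of $t$. This is at most $2K$, so $|W^B_t|\leq L/2$ by (\ref{equ:small}), and the construction can always continue. Define
\[ p_B(t):=\Ex\big[\ind_B\ind_{[t]}\Psi_{W^B_t}\big]. \]
If $t$ has children $t_0$ and $t_1$, then by Lemma~\ref{lem:extend} the sum $p_B(t_0)+p_B(t_1)$ is within a factor $\lambda_\ell^j$ of $p_B(t)$, where $j=\|W^B_{t_0}\|-\|W^B_t\|$. Along any branch these exponents add up to at most $L$. Therefore
\begin{equation}
\Lambda^{-1}p_B(\mathrm{root})\ \leq\sum_{t\ \mathrm{a\ leaf}}p_B(t)\ \leq\ \Lambda\,p_B(\mathrm{root}).
\label{equ:flow}
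\end{equation}

Write $W_t$ and $p(t)$ when $B$ is the trivial box on $A=\emptyset$. The only $\ell$-closure of $\emptyset$ is $\emptyset$, so $p(\mathrm{root})=1$. A null leaf has $p(t)=0$, for if $t$ falsifies the clause of $e$ then $e\subseteq W_t$ and $\psi_e$ vanishes on $[t]$. If $[t]\subseteq B$, then two uses of Lemma~\ref{lem:extend} give
\[ p(t)\ \leq\ \Lambda\,\Ex\big[\ind_{[t]}\Psi_{W_t\cup W^B_t}\big]\ \leq\ \Lambda^2p_B(t). \]
Summing over the leaves and using (\ref{equ:flow}), we obtain
\begin{equation}
1\ \leq\ \Lambda^4\sum_{B\in\mathcal B}p_B(\mathrm{root}).
\label{equ:cover}
\end{equation}

\emph{The weight of a box.} Let $B\in\mathcal B$ be a box on $A$, and write $W:=W^B_{\mathrm{root}}$. Put $s:=\lceil\sqrt\ell\,\rceil$ and let $V$ be an $s$-closure of $A$. By (\ref{equ:small}), $|V|=O(k\sqrt\ell)$ and $|W|=O(k\ell)$, and both are at most $L/2$. Comparing each with $V\cup W$ by Lemma~\ref{lem:extend}, we get
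\[ p_B(\mathrm{root})\ \leq\ \Lambda\,\lambda_s^{\|V\cup W\|}\,\Ex[\ind_B\Psi_V]. \]
The logarithm of the middle factor is $O(k\ell\rho^{\sqrt\ell})=O(k/\sqrt\ell)$. By Lemma~\ref{lem:H}, the edges inside $V$ become a forest when at most $2|V|/r=O(k/\sqrt\ell)$ of them are deleted. Bound each deleted factor $\psi_e$ by $d^d$, and apply Lemma~\ref{lem:forest} to the forest. This gives $p_B(\mathrm{root})\leq2^{O(k/\sqrt\ell)}\xi^{k+1}$, and the theorem follows from (\ref{equ:cover}).
\end{pf}

\noindent With $\ell$ a large constant we get formulae with $O(k)$ variables and clauses, and the bound $(\beta_d-\epsilon)^k$. With $\ell$ a suitable multiple of $\log k$ we get formulae of size polynomial in $k$, and the bound $\beta_d^{k-o(k)}$ for refutations of any prescribed polynomial depth.

\subsection{Upper bounds}
\label{sec:upper}

We branch on falsified clauses, as in \cite{Martin}, but we choose them with care. Identify a set or sequence $\tau$ of variables with the assignment that makes exactly these true. Thus $\tau$ \emph{falsifies} $C$ if $N(C)\subseteq\tau$ and $P(C)\cap\tau=\emptyset$.

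Let $\mathcal P$ be a set of positive clauses. A sequence of variables is \emph{$\mathcal P$-greedy} if each of its terms lies in a member of $\mathcal P$ that contains no earlier term. Subsequences of greedy sequences are greedy. The next lemma is where unsatisfiability is used. It is a relative of the autarky argument of Monien and Speckenmeyer \cite{MSp} and of Scheder's guided search \cite{Scheder}.

\begin{lem}
\label{lem:plan}
Every contradiction $\Phi$ in $d$-CNF has a non-empty set $\mathcal P$ of positive clauses with the following property. Each non-empty $\mathcal P$-greedy sequence $\tau$ has a $\mathcal P$-greedy extension $\tau a_1\ldots a_i$, with $i\geq0$, that falsifies a clause $C$ of $\Phi$ with $i+|P(C)|\leq d-1$.
\end{lem}
\begin{pf}
Say that $\mathcal P$ is \emph{obstructed} if every $\mathcal P$-greedy sequence that meets all members of $\mathcal P$ falsifies a non-positive clause of $\Phi$. The set of all positive clauses of $\Phi$ is obstructed, because $\Phi$ is a contradiction. The empty set is not. Let $\mathcal P$ be a minimal obstructed set.

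Given $\tau$, let $\mathcal P'$ consist of the members of $\mathcal P$ that $\tau$ misses. This is a proper subset of $\mathcal P$. So some $\mathcal P'$-greedy sequence $\sigma$ meets all members of $\mathcal P'$ and falsifies no non-positive clause. The concatenation $\tau\sigma$ is $\mathcal P$-greedy and meets all members of $\mathcal P$, so it falsifies a non-positive clause $C$. Since $\sigma$ does not falsify $C$, we have $N(C)\not\subseteq\sigma$. Let $a_1,\ldots,a_i$ be the terms of $\sigma$ that lie in $N(C)$. Then $i\leq|N(C)|-1$, and $\tau a_1\ldots a_i$ is greedy and falsifies $C$.
\end{pf}

\begin{thm}
\label{thm:upper}
If $\Phi$ is a contradiction in $d$-CNF, then $(\Phi,k)$ has a $\W[1]$-parameterized tree-Resolution refutation of size at most $10\beta_d^{k+1}$. It uses at most $\frac d{d-1}\beta_d^{k+1}$ weight axioms, all of them negative.
\end{thm}
\begin{pf}
We grow a tree whose nodes are labelled by sets of variables, starting from $\emptyset$. To \emph{branch} on a clause $C$, at a node whose label $S$ falsifies $C$, is to create one child $S\cup\{p\}$ for each $p\in P(C)$. We branch at all nodes of depth at most $k$. Some nodes, among them the root, are \emph{fresh}.

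At a fresh node $S$, let $\Phi'$ be $\Phi$ with the variables of $S$ set to true. This is again a contradiction. Choose $\mathcal P$ for $\Phi'$ by Lemma~\ref{lem:plan}, and keep $\Phi'$ and $\mathcal P$ until the next fresh node on the branch. If $\tau$ falsifies a clause of $\Phi'$, then $S\cup\tau$ falsifies a clause of $\Phi$ with the same positive literals. So we may speak of branching on clauses of $\Phi'$.

Each node $S\cup\tau$ between $S$ and the next fresh node will have $\tau$ non-empty and $\mathcal P$-greedy. It carries a \emph{plan} $(a_1,\ldots,a_i;C)$, such that $\tau a_1\ldots a_i$ is greedy and falsifies $C\in\Phi'$, and a \emph{rank} $b$ with $i+|P(C)|\leq b\leq d-1$. Lemma~\ref{lem:plan} can always supply a new plan of rank $d-1$. The rules are these.
\begin{enumerate}[1.]
\item At a fresh node, branch on any member of $\mathcal P$. The children get new plans of rank $d-1$.
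\item If $i\geq1$, branch on a member of $\mathcal P$ that contains $a_1$ and misses $\tau$. The child for $a_1$ gets the plan $(a_2,\ldots,a_i;C)$ and rank $b-1$. The other children get new plans of rank $d-1$.
\item If $i=0$, branch on $C$. The children are fresh.
\end{enumerate}

Give a fresh node the value $d\xi$, and a node of rank $b$ the value
\[ w_b:=(d-1)(\xi+\cdots+\xi^b). \]
Thus $w_0=0$, and $w_{d-1}=1$ by (\ref{equ:xi}). We claim that the value of a node is at least $\xi$ times the total value of its children. For the first rule this is immediate. For the second it follows from $\xi(d-1+w_{b-1})=w_b$. For the third we need $bd\xi^2\leq w_b$, and we use $(d-1)\xi<1$. The case $b=0$ is trivial. The case $b=1$ holds because $d\xi<d/(d-1)\leq d-1$. For $b\geq2$ we have $d\xi<1+\xi$, and so
\[ bd\xi^2\leq(d-1)(\xi+\xi^2)\leq w_b. \]

It follows that the values at depth $j$ sum to at most $d\xi\beta^j$. A node that is not of rank $0$ has value at least $(d-1)\xi$, so there are at most $\frac d{d-1}\beta^j$ such nodes at depth $j$. Every node of rank $0$ has a parent of rank $1$, and no sibling of rank $0$. The whole tree therefore has at most $2\cdot\frac d{d-1}\cdot\frac\beta{\beta-1}\cdot\beta^{k+1}\leq5\beta^{k+1}$ nodes.

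Working up from the leaves, we derive at each node $S$ a subclause of $\bigvee_{x\in S}\neg x$. At a node of rank $0$, the plan provides such a clause in $\Phi$. At any other node of depth $k+1$ we use a weight axiom. Elsewhere, take the clause of $\Phi$ on which we branched and resolve away each of its positive literals $p$, using the clause of the child $S\cup\{p\}$. If the clause of some child lacks its literal $\neg p$, simply take that clause instead. The root receives the empty clause, and each node accounts for at most one initial clause and one resolution step.
\end{pf}

\begin{cor}
For each $d\geq3$, the least $b$ such that all contradictions in $d$-CNF with $n$ variables have $\W[1]$-parameterized tree-Resolution refutations of size $b^kn^{O(1)}$ is $\beta_d$. For $3$-CNFs it is $1+\sqrt3$.
\end{cor}

\subsection{Unrestricted Resolution and bounded-depth Frege}
\label{sec:frege}

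Theorem~\ref{thm:small} does not cover deep DAG-like refutations. For these we use Tseitin formulae, with each bit encoded by one three-way and one two-way choice. Their hardness is transferred through a graph minor, an idea found in \cite{BenSasson,GIRS}. We place the minor at random, so that it is unlikely to meet any given weight axiom very often.

\begin{thm}
\label{thm:frege}
For every $D$ and all large $k$ there is a contradiction $\Phi$ in $3$-CNF, of size polynomial in $k$ (the polynomial depending on $D$), such that $(\Phi,k)$ needs size at least $2.09^k/2$ in $\W[1]$-parameterized Resolution and in $\W[1]$-parameterized depth-$D$ Frege.
\end{thm}
\begin{pf}
Let $D'$ exceed $D$ by a large enough absolute constant. By Theorem~\ref{thm:hastad}, there is an odd $g$, polynomial in $k$, such that $\mathrm{Ts}_g$ needs size $2^{k^2}$ in depth-$D'$ Frege. Put $h:=15g^2(k+1)$, and let $G$ be the graph of Lemma~\ref{lem:cubic} for the least even $m\geq(h/\eta)^3$. Fix the $h$ branch sets of a $K_h$ minor of $G$, and a root in each. Fix also $\chi:V(G)\to\{0,1\}$ with odd sum. Sums of bits are taken modulo $2$.

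For each edge $e$ of $G$, the formula $\Phi$ has five variables and the clauses
\[ a^0_e\vee a^1_e\vee c_e\qquad\mbox{and}\qquad\neg c_e\vee b^0_e\vee b^1_e. \]
For each vertex $v$ with edges $e_1,e_2,e_3$, all bits with $i_1+i_2+i_3\neq\chi(v)$, and all choices of $p_j\in\{a^{i_j}_{e_j},b^{i_j}_{e_j}\}$, it has the clause $\neg p_1\vee\neg p_2\vee\neg p_3$. A satisfying assignment would give each edge a bit so that the bits at each $v$ sum to $\chi(v)$. This is impossible, so $\Phi$ is a contradiction.

\emph{A random substitution.} Assign distinct branch sets to the $g^2$ vertices of the torus, uniformly at random, and let $R$ be the set of their roots. For each edge $f$ of the torus, with variable $y_f$, choose a path $Q_f$ between the two corresponding roots, inside the union of the two branch sets. The function $\chi+\ind_R$ has even sum and $G$ is connected. So we may choose $z^*\in\{0,1\}^{E(G)}$ uniformly among the vectors whose entries at each $v$ sum to $\chi(v)+\ind_R(v)$. Put
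\[ z_e:=z^*_e+\sum_{f:\ e\in Q_f}y_f. \]
If $v$ lies in the branch set of a torus vertex $u$, then the $z_e$ at $v$ depend only on the four variables at $u$. If $v$ lies in no assigned branch set, they are constant. The equation $\sum_{e\ni v}z_e=\chi(v)$ holds identically for $v\notin R$, and for $v\in R$ it is an equation of $\mathrm{Ts}_g$.

Let $\gamma:=1/2.09$ and $q:=1/(1+\gamma)$. Independently for each $e$, substitute
\[
(a^0_e,a^1_e,c_e,b^0_e,b^1_e):=
\begin{cases}
(\neg z_e,z_e,0,0,0)&\mbox{with probability }q,\\
(0,0,1,\neg z_e,z_e)&\mbox{with probability }1-q.
\end{cases}
\]
We claim that each negative weight axiom becomes a tautology, except with probability at most $\eu\gamma^{k+1}$.

\emph{The entries of $z^*$.} Let $S$ be a set of at most $k+1$ edges. By Lemma~\ref{lem:cubic}(i), the components of $G-S$ with at most $m/2$ vertices have at most $2|S|/\eta\leq\eta m$ vertices in total. Call them $U_1,\ldots,U_s$ and call their union $U$. There is exactly one other component. Every edge that meets $U$ and lies inside no $U_i$ belongs to $S$. Writing $\|\cdot\|$ for the number of edges of $G$ spanned, Lemma~\ref{lem:cubic}(ii) gives
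\[ |S|\ \geq\ 3|U|-\|U\|-\sum_i\|U_i\|\ \geq\ \sum_i\big(1.999|U_i|-\|U_i\|\big)\ \geq\ 1.999s. \]
For the last step, use $\|U_i\|\leq|U_i|-1$ when $|U_i|\leq2$, and (ii) otherwise. The cycle spaces of $G$ and $G-S$ differ in dimension by $|S|-s$. So, given $R$, the restriction $z^*|_S$ is uniform on an affine space of that dimension. It takes any prescribed value with probability at most $\kappa^{|S|}$, where
\[ \kappa:=2^{-0.999/1.999}<0.7073<\gamma+\gamma^2. \]

\emph{Proof of the claim.} Let $T$ be a set of $k+1$ variables. We bound the probability that some values of the $y_f$ make all of $T$ true. We may assume that the part of $T$ at each edge $e$ is empty or is one of $\{a^i_e\}$, $\{c_e\}$, $\{b^i_e\}$ and $\{c_e,b^i_e\}$. Let $S$ be the set of edges at which $T$ prescribes a value $i$ for $z_e$. Fix the branch sets, the paths and the values of the $y_f$. Then $T$ is all true with probability at most a product over its non-empty parts, in which the four kinds of part contribute
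\[ q\kappa\leq\gamma,\qquad1-q\leq\gamma,\qquad(1-q)\kappa\leq\gamma^2,\qquad(1-q)\kappa\leq\gamma^2. \]
This product is at most $\gamma^{k+1}$.

Fix one end of each edge of $S$. At most $k+1$ branch sets contain one of these ends. If $j$ of those branch sets are assigned to torus vertices, then the $z_e$ with $e\in S$ depend on at most $4j$ variables in all, and a union bound over their values costs a factor $16^j$. Any $i$ given branch sets are all assigned with probability at most $(g^2/h)^i$. Expanding $16^j=(1+15)^j$, we see that its expectation is at most $(1+15g^2/h)^{k+1}\leq\eu$. The claim follows.

\emph{Conclusion.} Suppose that $(\Phi,k)$ has a refutation of size below $2.09^k/2$ in one of the two systems. As $\eu\gamma/2<1$, some substitution turns all its negative weight axioms into tautologies, each in at most $4(k+1)$ variables. At least $k$ edges meet unassigned branch sets, and each of these has a variable replaced by the constant $1$. So every positive weight axiom acquires a true disjunct. Each clause of $\Phi$ becomes a formula in at most four variables that follows from the clauses of $\mathrm{Ts}_g$ at a single vertex.

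Thus every substituted initial clause has a derivation from $\mathrm{Ts}_g$, by cases on its variables or by weakening, of absolutely bounded depth and size $2^{O(k)}$. The substituted formulae have constant size, and bounded-depth Frege simulates Resolution. We obtain a depth-$D'$ Frege refutation of $\mathrm{Ts}_g$ of size $2^{O(k)}$, which for large $k$ contradicts the choice of $g$.
\end{pf}

\begin{cor}
For $b<2.09$, neither $\W[1]$-parameterized Resolution nor $\W[1]$-parameterized Frege of any fixed depth refutes all contradictions in $3$-CNF with $n$ variables in size $b^kn^{O(1)}$.
\end{cor}

\noindent With the polynomial factor allowed, the optimal base for unrestricted $\W[1]$-parameterized Resolution on $3$-CNF contradictions thus lies between $2.09$ and $1+\sqrt3$. Its exact value remains open.

\end{document}
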